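# Growth of perturbations in the recursive calculation of dominant singular subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the condition number of the rank $k$ incremental singular value decomposition of Chahlaoui, Gallivan, and Van Dooren, viewed as a map from the data to the output. Suppose that at every step the discarded singular value is at most $\beta<1$ times, and the 2-norm of the accumulated residual at most $\gamma\ge\beta$ times, the smallest retained singular value. Suppose also that the product of the retained singular values grows by a bounded factor during the run. We show that the worst condition number stays bounded as columns are added if and only if $\beta^2+\gamma^2<2$. Beyond this threshold its exact growth rate per column is $\sin(\pi/\gamma^2)/\sin(\pi(1-\beta^2)/\gamma^2)$. For geometrically growing columns we construct exponential sensitivity that survives all columnwise perturbations of a fixed relative size, already for $k=1$. The left factor is nevertheless backward stable in the strict sense, provided each step is stable and the local gaps exceed three times the total local error.

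**Key words.** incremental singular value decomposition, condition number, backward stability, prolate matrix

**AMS subject classifications.** 15A18, 65F35, 65G50

## 1. Introduction.

Image compression, model reduction, and text retrieval all produce matrices $A\in\mathbb R^{m\times n}$ whose columns arrive one at a time and cannot all be kept. The recursion of Chahlaoui, Gallivan, and Van Dooren [4] maintains a rank $k$ approximation of such a matrix. It appends a column, removes the smallest of the $k+1$ singular triplets, and repeats. Related methods are described in [1, 2].

The round-off analysis in [4] shows that the computed factors satisfy $(A+E)\bar V=\bar Q\bar R$ with a small $E$. Under an additional assumption, it also shows that $\bar Q$ is nearly orthogonal. Neither statement says that $\bar Q$ spans nearly the space that exact arithmetic would have selected. Here we ask how far the analysis can be strengthened in that direction.

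The accuracy bounds of [4] use three quantities: the smallest retained singular value, the largest discarded one $\hat\mu$, and the 2-norm $\mu$ of the residual. The same quantities govern sensitivity. Let $\beta<1$ and $\gamma$ bound the ratios of the last two to the first throughout the run, and let the product of the retained singular values grow by a bounded factor. Then perturbations are amplified by a bounded amount if $\beta^2+\gamma^2<2$. If $\beta^2+\gamma^2>2$, the worst amplification is $(\rho+o(1))^{n-k}$, where

$$
\rho=\frac{\sin(\pi/\gamma^2)}{\sin\big(\pi(1-\beta^2)/\gamma^2\big)}>1. \tag{1.1}
$$

The closest earlier result concerns a single truncation, whose condition number is $1/(1-\sigma_{k+1}/\sigma_k)$ [3]; see also [12]. Multiplying these numbers gives $(1-\beta)^{-(n-k)}$, which shows neither the threshold nor the rate. The analyses of tolerance-based variants in [6, 13] bound the distance of the factorization from $A$, and [13] also bounds the loss of orthogonality. Data on which the exact recursion misses the dominant subspace appear in [7]. We know of no earlier sharp bound for the sensitivity of the whole recursion.

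Section 2 differentiates the recursion. Upper bounds are proved in section 3, and matching examples are constructed in section 4. Section 5 shows that exponential sensitivity need not be confined to a thin set of data. Section 6 treats round-off and gives a $63\times60$ matrix on which double precision and exact arithmetic return directions more than $26$ degrees apart.

## 2. The recursion and its derivative.

In this section we reduce the sensitivity question to a block triangular linear system. Unmarked norms are 2-norms, and $e_i$ is the $i$th coordinate vector.

Let $a_i$ be the columns of $A$, and write $B_i$ for the product $Q_{(i)}R_{(i)}$ of [4]. Start with $B_k=[a_1,\dots,a_k]$ and $V_k=[e_1,\dots,e_k]\in\mathbb R^{n\times k}$. For $i=k+1,\dots,n$, the recursion forms

$$
[B_{i-1},\,a_i]\,G_i=[B_i,\,d_i],\qquad [V_{i-1},\,e_i]\,G_i=[V_i,\,v_i],\qquad
G_i=\begin{bmatrix}W_i&w_i\\ \tilde w_i^T&\omega_i\end{bmatrix}, \tag{2.1}
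$$

where the orthogonal matrix $G_i$ is chosen so that

$$
B_i^Td_i=0,\qquad \mu_i\doteq\|d_i\|\le s_i\doteq\sigma_k(B_i).
$$

The output is $\hat A=B_nV_n^T$. The columns of $[V_i,v_{k+1},\dots,v_i]$ are orthonormal. By interlacing, each singular value of $B_i$ is nondecreasing in $i$. We put

$$
S_i=B_i^TB_i,\qquad D_i=[d_{k+1},\dots,d_i],\qquad \mu=\|D_n\|,\qquad \Gamma=\ln\frac{\det S_n}{\det S_k},
$$

and call $\Gamma$ the *volume growth*.

We call $A$ *regular* if $s_k>0$ and $\mu_i<s_i$ for all $i>k$. The map $A\mapsto\hat A$ is smooth near a regular matrix. Its condition number is

$$
\kappa(A)=\max_{\|E\|_F=1}\Big\|\frac{d}{dt}\widehat{A+tE}\,\Big|_{t=0}\Big\|_F .
$$

For $0<\beta<1$ and $\gamma\ge\beta$, let $\mathcal C(\beta,\gamma)$ be the set of regular matrices with

$$
\mu_i\le\beta s_i,\qquad \|D_i\|\le\gamma s_i\qquad(k<i\le n). \tag{2.2}
$$

The volume growth limits how much the right basis moves. Indeed, $S_{i-1}$ is the leading block of $G_i\,\mathrm{diag}(S_i,\mu_i^2)\,G_i^T$, so its determinant is the last diagonal entry of the adjugate of that matrix. Since $\|\tilde w_i\|^2=\|w_i\|^2=1-\omega_i^2$, the first condition in (2.2) gives

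$$
\frac{\det S_{i-1}}{\det S_i}=\omega_i^2+\mu_i^2\,\tilde w_i^TS_i^{-1}\tilde w_i\le1-(1-\beta^2)\|w_i\|^2 .
$$

Taking logarithms and summing, we obtain

$$
\sum_i\|w_i\|^2\le\frac{\Gamma}{1-\beta^2}. \tag{2.3}
$$

Now differentiate (2.1) along $A+tE$ at $t=0$. The first $k$ columns of $G_i$ may be multiplied by any orthogonal matrix without changing the output. We can therefore arrange that

$$
\dot G_i=G_i\begin{bmatrix}0&-x_i\\x_i^T&0\end{bmatrix},\qquad x_i\in\mathbb R^k .
$$

Let $\Delta_i=\dot B_i$, and define

$$
y_i=\Delta_{i-1}w_i+\omega_iEe_i,\qquad Z_i=E+\sum_{k<j\le i}d_j(V_jx_j)^T. \tag{2.4}
$$

We claim that $\Delta_i=Z_iV_i$. This holds for $i=k$. If it holds for $i-1$, then $[\Delta_{i-1},Ee_i]=Z_{i-1}[V_{i-1},e_i]$, and (2.1) gives

$$
\Delta_i=Z_{i-1}V_i+d_ix_i^T=Z_iV_i,\qquad \dot d_i=y_i-B_ix_i,\qquad y_i=Z_{i-1}v_i=Z_nv_i. \tag{2.5}
$$

Differentiating $B_i^Td_i=0$ now yields

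$$
(S_i-\mu_i^2I)x_i-\sum_{k<j<i}(d_i^Td_j)V_i^TV_j\,x_j=f_i+B_i^Ty_i,\qquad f_i\doteq V_i^TE^Td_i. \tag{2.6}
$$

Let $x$, $y$, and $f$ be the stacked vectors. We write the left side of (2.6) as $(K-L)x$. Here $K=\mathrm{diag}(S_i-\mu_i^2I)$, and $L$ is the strictly lower block triangle of the matrix $H$ with blocks $H_{ij}=(d_i^Td_j)V_i^TV_j$. Since

$$
x^THx=\Big\|\sum_jd_j(V_jx_j)^T\Big\|_F^2\le\mu^2\|x\|^2
$$

and $\|f\|\le\|E^TD_n\|_F$, we have

$$
L+L^T=H-\mathrm{diag}(\mu_i^2I),\qquad 0\preceq H\preceq\mu^2I, \tag{2.7}
$$

$$
\|f\|\le\mu\|E\|_F,\qquad \max\{\|\Delta_i\|_F,\ \|y\|\}\le\|E\|_F+\mu\|x\|. \tag{2.8}
$$

LEMMA 2.1. *Let $A$ be regular, and put $p^2=\sum_i\|B_ix_i\|^2$. The derivative of the output satisfies*

$$
\|\dot{\hat A}\|_F^2\le\|\Delta_n\|_F^2+p^2,
$$

*with equality if $d_iw_i^T=0$ for all $i$.*

*Proof.* We have $\dot V_k=0$ and $\dot V_i=\dot V_{i-1}W_i+v_ix_i^T$. Thus the columns of $\dot V_i$ lie in the span of $v_{k+1},\dots,v_i$, and

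$$
\|\dot{\hat A}\|_F^2=\|\Delta_n\|_F^2+\|B_n\dot V_n^T\|_F^2,\qquad
\|B_i\dot V_i^T\|_F^2=\|B_iW_i^T\dot V_{i-1}^T\|_F^2+\|B_ix_i\|^2 .
$$

The two terms of $B_{i-1}=B_iW_i^T+d_iw_i^T$ have orthogonal ranges. Hence $\|B_iW_i^T\dot V_{i-1}^T\|_F\le\|B_{i-1}\dot V_{i-1}^T\|_F$, with equality if $d_iw_i^T=0$. ∎

## 3. Sensitivity bounds.

Relation (2.7) confines the numerical range of the nilpotent matrix $L$ to a vertical strip. We first determine what this implies for its resolvent. Part (i) below is the positivity argument familiar from relaxation methods [11]. Part (ii) uses the classical device of canceling poles by a Blaschke factor; see [5] for related resolvent estimates in the disk.

For $\alpha_->0$ and $\alpha_+\ge1$, put

$$
\varrho(\alpha_-,\alpha_+)=\sin\frac{\pi(1+2\alpha_-)}{2(\alpha_-+\alpha_+)}\Big/\sin\frac{\pi}{2(\alpha_-+\alpha_+)}\ \ge1 .
$$

LEMMA 3.1. *Let $N$ be a real matrix with $N^\ell=0$ and $-\alpha_-I\preceq\frac12(N+N^T)\preceq\alpha_+I$, where $\alpha_->0$.*

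(i) *If $\alpha_+<1$, then $\|(I-N)^{-1}\|\le1/(1-\alpha_+)$.*

(ii) *If $\alpha_+\ge1$ and $\delta>0$, then $\|(I-N)^{-1}\|\le\delta^{-1}\varrho(\alpha_-+\delta,\alpha_++\delta)^\ell$.*

*Proof.* Part (i) follows from $v^T(I-N)v\ge(1-\alpha_+)\|v\|^2$.

For (ii), let $\alpha'_\pm=\alpha_\pm+\delta$ and $h=\alpha'_-+\alpha'_+$. On the strip $-\alpha'_-\le\operatorname{Re}z\le\alpha'_+$, the function

$$
\phi(z)=\sin\frac{\pi z}{2h}\Big/\sin\frac{\pi(z+2\alpha'_-)}{2h}
$$

is analytic and bounded. It vanishes at $0$ and has modulus one on both boundary lines.

The only singularity of $(zI-N)^{-1}$ is a pole of order at most $\ell$ at $0$. Hence $\phi(z)^\ell(zI-N)^{-1}$ is analytic on the strip and tends to zero at infinity. Its norm on the boundary is at most $1/\delta$, because the boundary has distance at least $\delta$ from the numerical range of $N$. The maximum principle at $z=1$ gives the bound. ∎

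We apply the lemma to

$$
N=K^{-1/2}LK^{-1/2},\qquad \Lambda\doteq\|(I-N)^{-1}\|\ge1 .
$$

This matrix satisfies $N^{n-k}=0$, whatever the value of $k$. Suppose for the moment that

$$
\mu_i\le\beta s_i,\qquad \mu\le\tilde\gamma s_i\qquad(k<i\le n),\qquad\text{where }1\le\tilde\gamma\le2\gamma. \tag{3.1}
$$

The functions $t/(1-t)$ and $(\tilde\gamma^2-t)/(1-t)$ are nondecreasing on $[0,\beta^2]$. Evaluating them at $t=\mu_i^2/s_i^2$ gives

$$
\mu_i^2\le\frac{\beta^2}{1-\beta^2}(s_i^2-\mu_i^2),\qquad
\mu^2-\mu_i^2\le\frac{\tilde\gamma^2-\beta^2}{1-\beta^2}(s_i^2-\mu_i^2).
$$

By (2.7), Lemma 3.1 therefore applies with

$$
\alpha_-=\frac{\beta^2}{2(1-\beta^2)},\qquad \alpha_+(\tilde\gamma)=\frac{\tilde\gamma^2-\beta^2}{2(1-\beta^2)}. \tag{3.2}
$$

We have $\alpha_+(\gamma)<1$ exactly when $\beta^2+\gamma^2<2$. Otherwise $\varrho(\alpha_-,\alpha_+(\gamma))$ is the quotient $\rho$ in (1.1), which equals $1$ when $\beta^2+\gamma^2=2$.

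It remains to control the term $B_i^Ty_i$ in (2.6), which depends on $x$.

LEMMA 3.2. *There are $C_1\ge1$ and $c_1>0$, depending only on $\beta$ and $\gamma$, with the following property. If a regular matrix satisfies* (3.1)*, and if $\Gamma\le c_1/\Lambda^2$ or $n=k+1$, then*

$$
\|\Delta_n\|_F^2+p^2\le(C_1\Lambda)^2\|E\|_F^2 .
$$

*Proof.* Take $\|E\|_F=1$. We have $(1-\beta^2)S_i\preceq S_i-\mu_i^2I$ and $\mu\|x\|\le\tilde\gamma p$. Equations (2.6) and (2.8) give

$$
p\le\frac{\Lambda}{1-\beta^2}\,(\tilde\gamma+\|y\|),\qquad \|\Delta_i\|_F\le1+\tilde\gamma p. \tag{3.3}
$$

If $n=k+1$, then $y=Ev_n$ has norm at most one, and the claim follows. In general, (2.3) and (2.4) give

$$
\|y\|\le1+\Big(\frac{\Gamma}{1-\beta^2}\Big)^{1/2}(1+\tilde\gamma p).
$$

Substitute this in (3.3). With $c_1=(1-\beta^2)^3/(16\gamma^2)$, the coefficient of $p$ on the right is at most $1/2$. Moving that term to the left proves the claim. ∎

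A general run can be cut into pieces to which this lemma applies. This leads to the following theorem.

THEOREM 3.3. *Let $A\in\mathcal C(\beta,\gamma)$ have volume growth $\Gamma$.*

(i) *If $\beta^2+\gamma^2<2$, then $\kappa(A)\le Ce^{C\Gamma}$, where $C$ depends only on $\beta$ and $\gamma$.*

(ii) *If $\beta^2+\gamma^2\ge2$ and $\eta>0$, then $\kappa(A)\le Ce^{C\Gamma}(\rho+\eta)^{n-k}$, where $C$ depends only on $\beta$, $\gamma$, and $\eta$.*

*Proof.* If $\gamma<1$, replace it by $1$. This keeps us in case (i).

Steps $i+1,\dots,j$ form a run of the recursion on $[B_i,a_{i+1},\dots,a_j]$, with perturbation $[\Delta_i,Ee_{i+1},\dots,Ee_j]$. We call it a *piece*. Suppose that its volume growth is at most $\epsilon\le1$. Since all eigenvalues of $S_i$ are nondecreasing, $s_j^2\le e^\epsilon s_i^2$. The piece then satisfies (3.1) with $\tilde\gamma=\gamma e^{\epsilon/2}$. A piece of one step satisfies (3.1) regardless of its volume growth.

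In case (i), choose $\epsilon$ so small that $\alpha_+(\tilde\gamma)<1$ and $\epsilon\le c_1(1-\alpha_+(\tilde\gamma))^2$. Put $\ell=\infty$, $\rho_1=1$, and $C_2=C_1/(1-\alpha_+(\tilde\gamma))$.

In case (ii), make the following choices in order.

- Choose $\delta\le1$ so that $\rho_1\doteq\varrho(\alpha_-+\delta,\alpha_+(\gamma)+2\delta)<\rho+\eta$, and put $C_2=C_1/\delta$.
- Choose $\ell$ so that $C_2^{1/\ell}\rho_1\le\rho+\eta$.
- Choose $\epsilon$ so that $\alpha_+(\tilde\gamma)\le\alpha_+(\gamma)+\delta$ and $\epsilon\le c_1\delta^2\rho_1^{-2\ell}$.

Call a piece *admissible* if it has one step, or if it has at most $\ell$ steps and volume growth at most $\epsilon$. Define

$$
T_i=\|\Delta_i\|_F^2+\sum_{k<l\le i}\|B_lx_l\|^2+\sum_{l>i}\|Ee_l\|^2 .
$$

Lemmas 3.1 and 3.2 show that $T_j\le(C_2\rho_1^{\,j-i})^2T_i$ across every admissible piece.

Partition the run from left to right into longest admissible pieces. At most $(n-k)/\ell$ of them have length $\ell$. Every other piece except the last acquires volume growth greater than $\epsilon$ when the next step is added to it. Each step belongs to at most two such extended pieces. The total number of pieces is thus at most $(n-k)/\ell+2\Gamma/\epsilon+1$.

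Since $T_k=\|E\|_F^2$, Lemma 2.1 gives

$$
\kappa(A)\le C_2^{\,1+2\Gamma/\epsilon}\big(C_2^{1/\ell}\rho_1\big)^{n-k}.\qquad∎
$$

For a sufficiently small residual, the volume growth plays no role.

THEOREM 3.4. *Suppose that $s_k>0$ and $\mu\le\gamma s_k$, where $\gamma+\gamma^2<1$. Put $P=(1+\gamma)/(1-\gamma-\gamma^2)$. Then $\kappa(A)^2\le P^2+(1+\gamma P)^2$. In particular, $\mu\le s_k/\sqrt3$ implies $\kappa(A)<21$.*

*Proof.* The matrix is regular because $\mu_i\le\mu<s_k\le s_i$. Take $\|E\|_F=1$ and multiply (2.6) by $x^T$. By (2.7), the left side becomes

$$
p^2-\tfrac12\sum_i\mu_i^2\|x_i\|^2-\tfrac12x^THx\ge(1-\gamma^2)p^2 .
$$

By (2.8), the right side is at most $\gamma p+p(1+\gamma p)$. Hence $p\le P$, and Lemma 2.1 and (2.8) finish the proof. ∎

REMARK 3.1. *The factor $e^{C\Gamma}$ cannot be removed from Theorem* 3.3(i)*. Take $k=1$, and let $a_i$ have norm $(3/2)^i$ and point alternately along $e_1$ and $e_2$. Then $B_i=a_i$ and $d_i=a_{i-1}$, so* (2.2) *holds with $\beta^2=4/9$ and $\gamma^2=36/65$. Perturb $a_1$ in the direction of $a_2$. By* (2.5) *and* (2.6)*, $\Delta_i$ is parallel to $a_{i+1}$, and its norm is multiplied by $\beta/(1-\beta^2)=6/5$ at each step.*

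## 4. Matrices that attain the bounds.

We now show that neither the threshold nor the rate in Theorem 3.3 can be improved. The proof of Lemma 3.1 suggests taking for $L$ a Toeplitz matrix whose symbol maps the unit disk onto the whole strip. Put

$$
\nu=n-k,\qquad \theta=\frac{\pi\beta^2}{\gamma^2},\qquad g_0=\beta^2,\qquad g_j=\frac{\gamma^2\sin j\theta}{\pi j}\quad(j\ge1).
$$

The $g_j$ are the Fourier coefficients of $\gamma^2$ times the indicator function of $[-\theta,\theta]$. The matrix $(g_{|i-j|})_{i,j=0}^{\nu}$ is therefore a multiple of the prolate matrix [10], and its eigenvalues lie in $[0,\gamma^2]$.

Choose vectors $c_0,\dots,c_\nu\in\mathbb R^{n+1}$ with this Gram matrix, and orthonormal vectors $q_1,\dots,q_k$ orthogonal to them. Define

$$
A_n=[q_1,\dots,q_k,c_1,\dots,c_\nu]. \tag{4.1}
$$

The recursion discards every $c_j$, with $G_i=I$ and $S_i=I$. Thus $A_n\in\mathcal C(\beta,\gamma)$ and $\Gamma=0$.

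THEOREM 4.1. *Fix $k\ge1$, $0<\beta<1$, and $\gamma\ge\beta$, and let $n\to\infty$.*

(i) *If $\beta^2+\gamma^2<2$, then $\liminf\kappa(A_n)\ge2/(2-\beta^2-\gamma^2)$.*

(ii) *If $\beta^2+\gamma^2=2$, then $\kappa(A_n)\to\infty$.*

(iii) *If $\beta^2+\gamma^2>2$, then $\liminf\rho^{-(n-k)}\kappa(A_n)>0$.*

*Proof.* Add $\zeta_jq_1$ to the column $c_j$, for an arbitrary $\zeta\in\mathbb R^\nu$. Then $f=0$ and $y_{k+j}=\zeta_jq_1$. By (2.6), the first components $\xi_j$ of $x_{k+j}$ solve

$$
(1-\beta^2)\xi_j-\sum_{1\le l<j}g_{j-l}\xi_l=\zeta_j .
$$

Equality holds in Lemma 2.1. Hence $\kappa(A_n)$ is at least the norm of the $\nu\times\nu$ lower triangular Toeplitz matrix with symbol $1/(1-\beta^2-g(z))$, where

$$
g(z)=\sum_{j\ge1}g_jz^j=\frac{\gamma^2}{2\pi\mathrm i}\log\frac{1-e^{-\mathrm i\theta}z}{1-e^{\mathrm i\theta}z}.
$$

By the Poisson formula, $\beta^2+2\operatorname{Re}g(z)\le\gamma^2$ in the unit disk, strictly if $\beta<\gamma$, and $\beta^2+2g(z)\to\gamma^2$ as $z\uparrow1$. In cases (i) and (ii) the symbol is therefore analytic in the disk. The norms of the Toeplitz sections increase to the supremum of its modulus there. Letting $z\uparrow1$ proves both claims.

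In case (iii), put $\psi=\pi(1-\beta^2)/\gamma^2$. Then $\theta+2\psi<\pi$, and the point $z_0=1/\rho=\sin\psi/\sin(\theta+\psi)$ lies in $(0,1)$. The identity

$$
1-e^{-\mathrm i\theta}z_0=\frac{\sin\theta}{\sin(\theta+\psi)}\,e^{\mathrm i\psi}
$$

shows that $g(z_0)=\gamma^2\psi/\pi=1-\beta^2$. As a multiple of the logarithm of a Möbius transformation, $g$ is injective. Thus $z_0$ is the only pole of the symbol in the disk, and it is simple. Consequently

$$
\frac{1-\beta^2}{1-\beta^2-g(z)}=\sum_{j\ge0}r_jz^j,\qquad \lim_{j\to\infty}\rho^{-j}r_j\ne0. \tag{4.2}
$$

The Toeplitz section contains the entry $r_{\nu-1}/(1-\beta^2)$, which proves (iii). ∎

A large derivative might describe only a tiny change in the output. We next show that in this example the growth continues until the change is of order one.

We use an exact formula for $k=1$. Let the retained column be $b$, let the new column $a$ satisfy $\|a\|<\|b\|$, and let $\lambda$ be the squared norm of the next retained column $b^+$. The $2\times2$ Gram matrix of $b$ and $a$ gives

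$$
b^+\ \parallel\ b+\frac{a^Tb}{\lambda-\|a\|^2}\,a,\qquad (\lambda-\|b\|^2)(\lambda-\|a\|^2)=(a^Tb)^2. \tag{4.3}
$$

THEOREM 4.2. *Let $k=1$, $0<\beta<1$, and $\beta^2+\gamma^2>2$. There are positive constants $c_*,\tau_*,\nu_*$, depending only on $\beta$ and $\gamma$, with the following property. If $\nu\ge\nu_*$ and $0<t\le\tau_*\rho^{-\nu}$, then adding $tc_0$ to the first column of $A_n$ turns the final retained column through an angle whose tangent is at least $c_*t\rho^\nu$.*

*Proof.* After $c_j$ has been processed, let the retained column have squared norm $\lambda_j\ge1$. By (4.3), it is parallel to $z_j=q_1+\sum_{l=0}^j\xi_lc_l$, where $\xi_0=t$ and

$$
(\lambda_j-\beta^2)\xi_j=c_j^Tz_{j-1}=\sum_{0\le l<j}g_{j-l}\xi_l. \tag{4.4}
$$

Since $\|z_{j-1}\|\ge1$, the second identity in (4.3) gives $\lambda_j-\lambda_{j-1}\le\lambda_{j-1}\lambda_j\xi_j^2$. Together with $\lambda_0=1+\beta^2t^2$, this implies

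$$
1-1/\lambda_j\le\sum_{l\le j}\xi_l^2. \tag{4.5}
$$

Put $\delta_j=(\lambda_j-1)/(1-\beta^2)\ge0$. By (4.2), equation (4.4) is equivalent to

$$
(1+\delta_j)\xi_j=tr_j-\sum_{1\le l<j}r_{j-l}\delta_l\xi_l\qquad(j\ge1). \tag{4.6}
$$

Choose $M\ge1$ with $|r_j|\le M\rho^j$, and write $\tau_j=t\rho^j\le\tau_*$. We prove by induction that $|\xi_j|\le2M\tau_j$ if $\tau_*$ is small. If this holds for all $l<j$, then (4.5) gives $\delta_l\le C_3\tau_l^2$. The sum in (4.6) then has modulus at most

$$
2M^2C_3\,\tau_j\sum_{l<j}\tau_l^2\le C_4\tau_j^3 .
$$

Here $C_3$ and $C_4$ depend only on $\beta$ and $\gamma$. The induction closes if $C_4\tau_*^2\le M$.

It follows that $|\xi_\nu|\ge(t|r_\nu|-C_4\tau_\nu^3)/(1+C_3\tau_\nu^2)$. By (4.2), this is at least $c_*\tau_\nu$ for large $\nu$ and small $\tau_*$. Finally, the tangent of the angle is

$$
\|z_\nu-q_1\|\ge|c_\nu^Tz_\nu|/\beta=\lambda_\nu|\xi_\nu|/\beta\ge|\xi_\nu|.\qquad∎
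$$

REMARK 4.1. *The quantities monitored in* [4] *cannot detect this behavior. Replacing the $c_j$ by mutually orthogonal vectors of norm $\beta$ leaves every $R_{(i)}$ and every $\mu_i$ unchanged. It also gives $\gamma=\beta$, so the condition number becomes bounded.*

REMARK 4.2. *Theorem* 4.2 *of* [4] *assumes $\mu<s_n/\sqrt3$, whereas our Theorem* 3.4 *uses the initial value $s_k$. The final value is not enough. For $k=1$, append the column $Tq_1$ to* (4.1)*. The extra step has $d_{n+1}=0$, so equality persists in Lemma* 2.1 *and the lower bounds of Theorem* 4.1 *remain valid. Yet both the final ratio $s_{n+1}/\mu$ and the singular value gap of the data tend to infinity with $T$.*

## 5. An open set of ill-conditioned data.

The matrices (4.1) keep the recursion at an unstable equilibrium, which a small perturbation destroys. In this section we allow unbounded volume growth and obtain an instability that small perturbations cannot remove. The construction makes the recursion imitate angle doubling on a circle. The concluding cone argument is standard in hyperbolic dynamics [8].

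THEOREM 5.1. *Let $k=1$ and $0<\beta<1$. There exist a matrix $M$ with three rows and numbers $\chi>1$ and $\delta>0$ such that the following holds for every $j\ge1$. Let $A$ be obtained from*

$$
[e_1,\ M,\ \chi M,\ \dots,\ \chi^{j-1}M]
$$

*by changing each column by at most $\delta$ times its norm. Then $\mu_i<\beta s_i$ at every step. Moreover, rotating the first column of $A$ about the third axis at unit angular speed changes the polar angle of the final retained column at instantaneous speed at least $(3/2)^j$.*

*Proof.* The state is the retained column $b\in\mathbb R^3\setminus\{0\}$, taken up to sign. Processing a finite list of columns and then dividing by a constant defines a map of the state. Call a map *attainable* if, on each compact subset of its domain, it is a $C^1$ limit of such maps whose steps satisfy $\mu_i<\beta s_i$. Because the recursion is homogeneous, compositions of attainable maps are attainable. So are their $C^1$ limits.

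We first show that

$$
\mathcal N_\Pi(b)=\Pi b/\|\Pi b\|\qquad(\Pi b\ne0)
$$

is attainable for the orthogonal projector $\Pi$ onto any plane. Process an orthonormal basis of the plane, scaled by $\sqrt h$. Write $\lambda=\|b\|^2$ and $\hat b=b/\|b\|$. The resulting map is smooth in $(b,h)$. By first order eigenvalue perturbation theory, it is a consistent one-step method, with step $h$, for

$$
\lambda'=\|\Pi\hat b\|^2,\qquad \hat b'=\big(\Pi\hat b-\|\Pi\hat b\|^2\hat b\big)/\lambda .
$$

The second equation is a time change of Oja's flow [9]. As $h\to0$, the $T/h$-fold iterate converges in $C^1$ to the flow at time $T$. Its discarded singular values are at most $\sqrt h$.

The flow preserves the direction of $\Pi b$. It also preserves $J=\lambda\,\mathbf n^T\hat b$, where $\mathbf n$ is a unit normal to the plane. Hence $\lambda'=1-J^2/\lambda^2$, and

$$
T=\Big[\lambda+\frac J2\ln\frac{\lambda-J}{\lambda+J}\Big]_{\lambda(0)}^{\lambda(T)} .
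$$

On compact sets with $\Pi b\ne0$, this formula shows that $\lambda(T)-T$ and its first derivatives with respect to the initial state stay bounded. Since $\mathbf n^T\hat b(T)=J/\lambda(T)$, we get $b(T)/\sqrt T\to\mathcal N_\Pi(b)$ in $C^1$.

Now let $\Pi$ project onto the first two coordinates. After $\mathcal N_\Pi$, the state is $b=(\cos\vartheta,\sin\vartheta,0)^T$. Process the single column $a/\sqrt\epsilon$, where $a=(\sin\alpha,0,\cos\alpha)^T$. For small $\epsilon$ this step satisfies $\mu_i<\beta s_i$, and the new state is parallel to

$$
v=a+\epsilon\sin\alpha\cos\vartheta\;b+O(\epsilon^2).
$$

Let $\Pi'$ project onto the plane orthogonal to $a+\frac12\epsilon\sin\alpha\;e_1$. Then

$$
\Pi'v=\tfrac12\epsilon\sin\alpha\;\Pi'(\cos2\vartheta,\sin2\vartheta,0)^T+O(\epsilon^2),
$$

with both remainders bounded in $C^1$. Apply $\mathcal N_{\Pi'}$, let $\epsilon\to0$, and then let $\alpha\to0$. This shows that, in cylindrical coordinates, the map

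$$
(\vartheta,r,z)\mapsto(2\vartheta,1,0)
$$

is attainable.

Let $U=\{|r-1|\le\frac12,\ |z|\le\frac12\}$. Choose a list $M$ and a divisor $\chi>1$ whose map sends $U$ into its interior and has Jacobian entries within $1/20$ of those of $\mathrm{diag}(2,0,0)$. By compactness there is a $\delta>0$ such that every columnwise $\delta$-perturbation of $M$ still maps $U$ into $U$, still satisfies $\mu_i<\beta s_i$, and has Jacobian entries within $1/10$.

Each such Jacobian preserves the cone $|\dot r|+|\dot z|\le|\dot\vartheta|$ and multiplies $|\dot\vartheta|$ on it by at least $3/2$. For $\delta\le1/2$ the perturbed first column lies in $U$, and its rotation is a tangent vector in the cone. The chain rule completes the proof. ∎

REMARK 5.1. *If $M$ has $\ell$ columns, this run is a rescaling of one on bounded periodic data in which the retained column is multiplied by a forgetting factor $\chi^{-1/\ell}$ before each step.*

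## 6. The effect of round-off.

The number $\kappa(A)$ concerns errors in the data, while rounding errors also enter the intermediate matrices. In this section we show that the latter can be moved into the data without amplification.

We model a computed run by

$$
\bar B_k=[a_1,\dots,a_k]+F_k,\qquad
[\bar B_i,\bar d_i]=[\bar B_{i-1},a_i]\bar G_i+F_i,\qquad \bar B_i^T\bar d_i=0, \tag{6.1}
$$

with exactly orthogonal $\bar G_i$. Let $\bar V_n$ be obtained from these matrices by (2.1), and put $\bar d_k=0$.

Any component of the discarded column in the range of $\bar B_i$ is included in $F_i$. Thus $F_i$ contains the local errors analyzed in [4] and a term proportional to the loss of orthogonality. We do not claim that a single Gram–Schmidt pass always keeps this term small.

The following theorem is proved in the appendix.

THEOREM 6.1. *Let $\varphi=\sum_{i=k}^n\|F_i\|_F$, and assume that $\sigma_k(\bar B_i)>\|\bar d_i\|+3\varphi$ for $k\le i\le n$. Then there is a regular matrix $A+E$ on which the exact recursion returns $\bar B_nV'^T$, where $V'^TV'=I$ and*

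$$
\|E\|_F\le\varphi,\qquad \|\bar B_n(V'-\bar V_n)^T\|_F\le\sqrt{2n}\,\varphi .
$$

The computed left subspace and singular values are therefore the exact output of the recursion for nearby data. This is stronger than the residual identity in [4], which does not assert that the recursion would select these factors. For a fixed regular $A$ it follows that

$$
\|\bar B_n\bar V_n^T-\hat A\|_F\le\big(\kappa(A)+\sqrt{2n}\big)\varphi+O(\varphi^2),
$$

so Theorems 3.3 and 3.4 give first order forward error bounds.

Above the threshold, large forward errors occur in actual floating point arithmetic. Let $h_1,\dots,h_4,k_2,\dots,k_{60}$ be the coordinate vectors of $\mathbb R^{63}$, in this order. With $t=2^{-54}$, define

$$
a_1=\tfrac32(h_1+h_2+h_3+h_4),\qquad a_2=h_1+th_2-h_3+2k_2,\qquad a_j=2k_{j-1}+2k_j\quad(3\le j\le60). \tag{6.2}
$$

All entries are double precision numbers.

THEOREM 6.2. *Run the rank one algorithm of* [4] *on* (6.2) *in IEEE double precision with rounding to nearest. Obtain the first basis vector by normalization, use one or two Gram–Schmidt passes, and sum inner products from left to right. Assume that the deflation leaves a diagonal matrix with decreasing positive entries unchanged. Then the computed factors are $q=a_1/3$ and $R=3$. In exact arithmetic the retained singular value exceeds $\sqrt{10}$, and the retained column makes an angle greater than $\arctan\frac12$ with $q$.*

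*Proof.* The norm $3$ and the vector $q$ are computed exactly. The inner product $q^Ta_2$ is evaluated as $(\frac12+2^{-55})-\frac12$, and the first sum rounds to $\frac12$. The result is zero, and it is zero again in a second pass. All later columns have support disjoint from that of $q$. Every triangular matrix is therefore diagonal, with second entry less than $3$, and every new column is discarded.

Now use exact arithmetic. By (4.3), the column retained after step $j$ is parallel to $z_j=q+\sum_{l=2}^j\xi_la_l$. If $\lambda_j\ge9$ is its squared norm, then

$$
\xi_2=\frac{t/2}{\lambda_2-6-t^2}\le t,\qquad \xi_j=\frac{4\xi_{j-1}}{\lambda_j-8}\quad(j\ge3).
$$

Suppose that $\lambda_{60}\le10$. Then $\xi_2\ge2^{-57}$ and $\xi_j\ge2\xi_{j-1}$. Hence $\xi_{59}\ge1$ and $\|z_{59}\|\le1+2\sqrt8\,\xi_{59}\le7\xi_{59}$. By (4.3),

$$
\lambda_{60}-\lambda_{59}=\frac{16\lambda_{59}\xi_{59}^2}{(\lambda_{60}-8)\|z_{59}\|^2}\ge\frac{144}{98}>1,
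$$

which is a contradiction. Thus $\lambda_{60}>10$.

Write $z_{60}=q+\tilde z$. The Gram matrix of $a_2,\dots,a_{60}$ has absolute row sums at most $16$, so $\|\tilde z\|^2\le16\sum\xi_l^2$. The right vector $V_{60}$ is parallel to $(1/3,\xi_2,\dots,\xi_{60})^T$. Therefore

$$
1+t\xi_2+\|\tilde z\|^2=\|z_{60}\|^2=\lambda_{60}\Big(\frac19+\sum\xi_l^2\Big)>\frac{10}9+\frac58\|\tilde z\|^2 .
$$

This gives $\|\tilde z\|^2>8/27-3t^2$. Since $0\le q^T\tilde z\le t^2$, the tangent of the angle exceeds $1/2$. ∎

In this example the computed basis is exactly orthonormal, the triangular factor has condition number one, and the residual identity of [4] holds with $E=0$.

## 7. Conclusions.

We have determined how far the round-off analysis of the recursion can be strengthened toward a forward error bound in terms of the ratios (2.2). The results are as follows.

- For bounded volume growth, the worst condition number is bounded in $n$ exactly when $\beta^2+\gamma^2<2$. Above the threshold, its growth rate per column is exactly (1.1), for every $k$.
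- With geometrically growing data, exponential sensitivity can persist under all columnwise perturbations of a fixed relative size.
- Under the local error model (6.1) and a local gap condition, the computed left subspace and singular values are exact for nearby data. The forward error can nevertheless be of order one after sixty columns.

For unrestricted volume growth we have given a sufficient condition for bounded sensitivity and examples of unbounded sensitivity. The sharp boundary in that setting remains open.

## Appendix.

Here we prove Theorem 6.1. The exact run is built backward from its output, as in shadowing arguments for expanding maps [8]. The main point is that one step can be reversed without increasing distances.

LEMMA A.1. *Let $B^Td=0$ and $\eta=\|B'-B\|_F$, and assume that $\sigma_k(B')>\|d\|+2\eta$. Then there are a vector $d'$, an orthogonal matrix $J$, and a number $\tau\ge0$ such that $B'^Td'=0$, $\|d'\|\le\|d\|$, and*

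$$
\|[B',d']J-[B,d]\|_F^2\le\eta^2-\tau,\qquad \|[B',0](J-I)\|_F^2=2\tau .
$$

*Proof.* Write $d=sB'v+d'$, where $\|v\|=1$, $s\ge0$, and $B'^Td'=0$. Put $b=B'v$. Since $\|b\|>\|d\|$, we have $s<1$. Let $c=\sqrt{1-s^2}$ and

$$
J=\begin{bmatrix}I-(1-c)vv^T&sv\\-sv^T&c\end{bmatrix},\qquad \tau=(1-c)\|b\|^2 .
$$

The second assertion follows from $(1-c)^2+s^2=2(1-c)$. For the first, observe that

$$
[B',d']J-[B,d]=\big[\,B'-B-((1-c)b+sd')v^T,\ \ -(1-c)d'\,\big].
$$

Put $\zeta=b^TBv$. The relations $B^Td=0$ and $B'^Td'=0$ give

$$
b^T(B'-B)v=\|b\|^2-\zeta,\qquad d'^T(B'-B)v=s\zeta .
$$

The squared Frobenius norm of the difference is therefore

$$
\eta^2-(1-c)\big[(1+c)\|b\|^2+2c\zeta-2\|d'\|^2\big].
$$

Now $\zeta\ge\|b\|^2-\eta\|b\|\ge\|b\|^2/2$, and $\|d'\|^2=\|d\|^2-s^2\|b\|^2\le c^2\|b\|^2$. The bracket is thus at least $(1+2c-2c^2)\|b\|^2\ge\|b\|^2$. ∎

Start with $B'_n=\bar B_n$. Given $B'_i$, apply the lemma to $\bar B_i$, $\bar d_i$, and $B'_i$ to obtain $d'_i$, $J_i$, and $\tau_i$. Define

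$$
[B'_{i-1},a'_i]=[B'_i,d'_i]\,J_i\bar G_i^T .
$$

This is an exact step of (2.1), with $G'_i=\bar G_iJ_i^T$ and $\|d'_i\|<\sigma_k(B'_i)$.

Put $\eta_i=\|B'_i-\bar B_i\|_F$. By (6.1) and the lemma,

$$
\big(\eta_{i-1}^2+\|a'_i-a_i\|^2\big)^{1/2}\le(\eta_i^2-\tau_i)^{1/2}+\|F_i\|_F .
$$

The quantities

$$
\Phi_i=\Big(\eta_i^2+\sum_{j>i}\big(\|a'_j-a_j\|^2+\tau_j\big)\Big)^{1/2}
$$

therefore satisfy $\Phi_n=0$ and $\Phi_{i-1}\le\Phi_i+\|F_i\|_F$. In particular, $\eta_i\le\varphi$ at every stage. It follows that $\sigma_k(B'_i)>\|\bar d_i\|+2\varphi$, which justifies each application of the lemma.

The matrix $A+E=[B'_k,a'_{k+1},\dots,a'_n]$ is regular, and $\|E\|_F\le\Phi_k+\|F_k\|_F\le\varphi$.

Finally, let $V'_i$ be the right factors of this exact run, and let $W'_i$ be the leading block of $G'_i$. From (2.1),

$$
B'_i(V'_i-\bar V_i)^T=B'_iW_i'^T(V'_{i-1}-\bar V_{i-1})^T+[B'_i,0](J_i-I)\,\bar G_i^T[\bar V_{i-1},e_i]^T .
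$$

As in Lemma 2.1, the first term has Frobenius norm at most $\|B'_{i-1}(V'_{i-1}-\bar V_{i-1})^T\|_F$. The second has norm $\sqrt{2\tau_i}$. Since $V'_k=\bar V_k$ and $\sum\tau_i\le\varphi^2$, summation and the Cauchy–Schwarz inequality give the bound $\sqrt{2n}\,\varphi$. This proves Theorem 6.1. ∎
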